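# Sharp Two-Sided Contraction Conditions for Recursive Self-Organizing Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recursive Self-Organizing Map (RecSOM) forgets the remote past whenever its fixed-input maps are contractions. The sufficient condition of Tiňo, Farkaš and van Mourik (2006) on the context parameter $\beta$ ignores the context weights. We show that the Euclidean Lipschitz constant $L$ of a fixed-input map on $\mathbb R^N$ is governed by the largest squared norm $M$ of its outputs. For all weights and any number $N$ of neurons,
$$2\beta M/e\le L^2\le K_*\cdot 2\beta M/e,\qquad K_*=1.966\ldots$$
Both constants are optimal. We also find the optimal upper constant for every bound $D$ on the diameter of the context weights. It equals 1 when $\beta D^2\le 2/e$, so in that range we obtain a necessary and sufficient condition for contraction. For independent fair binary context weights, with probability tending to one as $N\to\infty$, all fixed-input maps are contractions up to $\beta=e/2-o(1)$; the earlier guarantee was $e/(2N)$. In contrast, if the context weights are averages of the network's own activations, contraction on $\mathbb R^N$ for all input symbols cannot persist beyond $e^e$ times the earlier bound.

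## 1 Introduction

The self-organizing map (Kohonen, 1982) arranges vectorial data on a grid of neurons so that nearby neurons respond to similar items. Several extensions handle sequences by adding feedback; see (Hammer et al., 2004) for a survey. In the Recursive SOM (RecSOM) of Voegtlin (2002), every neuron compares the previous activation of the whole map with its own context weight. A parameter $\beta$ sets the influence of this comparison.

Tiňo, Farkaš and van Mourik (2006) studied RecSOM through the maps obtained by holding the input fixed. If these maps are contractions, sequences with a long common suffix lead to nearby states, which favors a Markovian arrangement of receptive fields. Their main theorem guarantees contraction when $\beta S<e/2$, where $S$ is the squared norm of the feed-forward response. In particular, $\beta<e/(2N)$ suffices for a map of $N$ neurons.

That theorem places every context weight in its least favorable position. It therefore cannot tell how far a given network is from losing contractivity. Indeed, the same study reported fixed point dynamics at values of $\beta$ far above the bound.

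This leaves several questions. Which property of the context weights decides contractivity? Can a sufficient condition be matched by a necessary one, with constants independent of $N$? How much larger can the admissible range of $\beta$ be?

We show that $S$ should be replaced by the peak squared norm $M$ of the full response. For Euclidean contraction on $\mathbb R^N$, the condition $\beta M<e/2$ is always necessary, and $1.967\,\beta M<e/2$ is always sufficient. We determine the optimal factor between the two conditions as a function of $\beta D^2$, where $D$ bounds the diameter of the context weights. For $\beta D^2\le2/e$ the factor is 1.

Section 2 recalls the model and section 3 proves the main theorem. Section 4 applies it to explicit families of weights. Consequences, limitations and related work are discussed in section 5, and section 6 concludes.

## 2 The RecSOM model

Neuron $i\in\{1,\dots,N\}$ carries an input weight $\mathbf w_i\in\mathbb R^n$ and a context weight $\mathbf c_i\in\mathbb R^N$. Given $\alpha,\beta>0$ and inputs $\mathbf s(t)$, the activations evolve by $\mathbf y(t)=\mathbf F_{\mathbf s(t)}(\mathbf y(t-1))$, where

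$$F_{\mathbf s,i}(\mathbf y)=a_i\,e^{-\beta\|\mathbf y-\mathbf c_i\|^2},\qquad a_i=e^{-\alpha\|\mathbf s-\mathbf w_i\|^2}.\tag{1}$$

Norms are Euclidean and the weights are held fixed. Every vector $(a_i)\in(0,1]^N$ arises from suitable input weights. We omit the subscript $\mathbf s$ when only one input is involved.

Let $L$ be the least Lipschitz constant of $\mathbf F$ on $\mathbb R^N$. Thus $\mathbf F$ is a contraction with coefficient $\rho\in[0,1)$ exactly when $L\le\rho$. Theorem 3.6 of (Tiňo et al., 2006) is the contraction condition given by the estimate

$$L^2\le\frac{2\beta}{e}\,S,\qquad S=\sum_{i=1}^N a_i^2.\tag{2}$$

It guarantees contraction for $\beta<\Upsilon(\mathbf s)=e/(2S)$.

## 3 Two-sided conditions for contractive fixed-input dynamics

Our aim is to determine $L$ for a given set of context weights. Define the *energy* of the response and its *peak* by

$$E(\mathbf y)=\|\mathbf F(\mathbf y)\|^2=\sum_{i=1}^N a_i^2e^{-2\beta\|\mathbf y-\mathbf c_i\|^2},\qquad M=\max_{\mathbf y\in\mathbb R^N}E(\mathbf y).\tag{3}$$

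The maximum exists because $E$ is positive, continuous and vanishes at infinity. The equation $\nabla E=0$ shows that every maximizer is a convex combination of the $\mathbf c_i$. We have $M\le S$, with equality only if all context weights coincide.

Let $J(\mathbf y)$ be the Jacobian of $\mathbf F$. Then $L$ is the supremum of $\|J(\mathbf y)\mathbf v\|$ over all points $\mathbf y$ and unit vectors $\mathbf v$. For such a pair put

$$x_i=\sqrt{2\beta}\,\langle\mathbf c_i-\mathbf y,\mathbf v\rangle.\tag{4}$$

Differentiation of (1) gives

$$\|J(\mathbf y)\mathbf v\|^2=2\beta\sum_i x_i^2F_i(\mathbf y)^2.\tag{5}$$

For $u\in\mathbb R$ let $g_u(x)=e^{2ux-u^2}$. We call a set $I\subseteq\mathbb R$ *$C$-covered* if some finite convex combination $R$ of functions $g_u$ satisfies $x^2\le C\,R(x)$ on $I$. Since $g_u(-x)=g_{-u}(x)$, this property is preserved by the reflection $I\mapsto-I$.

**Lemma 3.1** *If the numbers (4) lie in a $C$-covered set, then $\|J(\mathbf y)\mathbf v\|^2\le2\beta CM$.*

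Proof: Expanding the squared distances in (3), we obtain for every $u$
$$\sum_i g_u(x_i)F_i(\mathbf y)^2=E\Big(\mathbf y+\frac{u\,\mathbf v}{\sqrt{2\beta}}\Big)\le M.\tag{6}$$
The same bound holds with $R$ in place of $g_u$. Now use (5). *Q.E.D.*

It remains to cover all intervals of a given length $2h$ with the least possible constant. The answer involves the function
$$\varphi(h)=\max_{u\in\mathbb R}\,e^{-u^2}\cosh(2uh),\qquad h\ge0.$$
Let $\zeta_*=2.0653\ldots$ be the positive root of $\zeta\tanh\zeta=2$, and let $h_*=\zeta_*/2$.

**Lemma 3.2** *If $h^2\le1/2$, then $\varphi(h)=1$. If $1/2<h^2\le h_*^2$, define $\zeta>0$, $T$ and $u$ by*
$$\frac{\zeta}{\tanh\zeta}=2h^2,\qquad T=\tanh\zeta,\qquad u=\frac{\zeta}{2h}.\tag{7}$$
*Then:*

1. *$\varphi(h)=e^{-u^2}\cosh\zeta$.*
2. *$\zeta\le\zeta_*$ and $u^2=\zeta T/2\le1$, with equalities at $h=h_*$.*
3. *$\log\varphi(h)\le\frac12T^2(2h^2-1)$ and $\log\varphi(h)<0.39$.*

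Proof: The first assertion follows from $\cosh r\le e^{r^2/2}$.

For $w>0$ and $\xi=2wh$, the derivative of $-w^2+\log\cosh(2wh)$ has the sign of $2h^2-\xi/\tanh\xi$. The function $\xi/\tanh\xi$ increases from 1 to $\infty$. Hence $\zeta$ is well defined, it increases with $h$, and property 1 holds. Property 2 follows from (7) and $\zeta_*/\tanh\zeta_*=2h_*^2$.

By properties 1 and 2, the first inequality in property 3 is equivalent to
$$\log\cosh\zeta+\tfrac12\tanh^2\zeta\le\zeta\tanh\zeta.$$
Both sides vanish at 0, and the right side minus the left has derivative $(\zeta-\tanh\zeta)/\cosh^2\zeta\ge0$. Finally, $\varphi$ is nondecreasing and $\log\varphi(h_*)=\log\cosh\zeta_*-1=0.3881\ldots$ *Q.E.D.*

Up to reflection, every closed interval of length $2h>0$ has the form
$$I_\tau=[-h(1-\tau),\ h(1+\tau)],\qquad\tau\ge0.$$
We cover it with one function $g_u$ when it is far from symmetric, and with two otherwise. Put $z_0=e^{-1/2}$.

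**Lemma 3.3** *Let $h^2\ge1/e$ and $B(z)=h^2\exp\{-(e-h^{-2})z^2\}$. Then $I_\tau$ is $B(\min\{\tau,z_0\})$-covered for every $\tau\ge0$.*

Proof: For $\tau=0$ use $g_0=1$. For $0<z\le z_0$ put $w=z/h$ and
$$r(x)=\frac{x^2}{g_w(x)}=x^2e^{w^2-2wx}.$$
This function decreases on $(-\infty,0]$, increases on $[0,1/w]$ and decreases afterwards. The endpoints of $I_{\tanh z}$ are $-p$ and $q$, where
$$p=h(1-\tanh z)=\frac{he^{-z}}{\cosh z},\qquad q=h(1+\tanh z)=\frac{he^{z}}{\cosh z}.$$
Substitution gives
$$r(-p)=r(q)=h^2\exp\{-(\Theta(z)-h^{-2})z^2\},\qquad \Theta(z)=\frac{2\log\cosh z+2z\tanh z}{z^2}.\tag{8}$$
Moreover, $wq\le z_0(1+z_0)<1$. So (8) is the maximum of $r$ on $I_{\tanh z}$.

First take $z=z_0$. Then $w^2=1/(eh^2)$, and
$$r(-p)=r(q)\le r(1/w)=w^{-2}e^{w^2-2}=B(z_0).\tag{9}$$
Thus the whole half-line $[-p,\infty)$ is $B(z_0)$-covered. It contains $I_\tau$ for every $\tau\ge\tanh z_0$. Since $B$ is nonincreasing on $[0,\infty)$, the lemma holds for these $\tau$.

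Comparison of (8) and (9) also gives $\Theta(z_0)\ge e$. The function
$$\Theta(z)=2\int_0^1\frac{\tanh(\lambda z)}{z}\,d\lambda+2\,\frac{\tanh z}{z}$$
is decreasing, so $\Theta\ge e$ on $(0,z_0]$. If $0<\tau<\tanh z_0$, take $z=\operatorname{artanh}\tau\in(\tau,z_0)$. The value (8) is then at most $B(z)\le B(\tau)$. *Q.E.D.*

**Lemma 3.4** *Let $1/2<h^2\le h_*^2$, and let $\zeta,T,u$ be as in (7). If $0\le\tau\le1/2$ and $2(1-u^2)\tau\le T$, then $I_\tau$ is $h^2/\varphi(h)$-covered.*

Proof: Put $\eta=2(1-u^2)\tau/T\in[0,1]$ and
$$R(x)=\frac{1+\eta}{2}\,g_u(x)+\frac{1-\eta}{2}\,g_{-u}(x)=e^{-u^2}(\cosh\xi+\eta\sinh\xi),\qquad\xi=2ux.$$
Let $k=\zeta^{-2}\cosh\zeta$. By Lemma 3.2, the required inequality $x^2\le h^2R(x)/\varphi(h)$ on $I_\tau$ reads
$$k\xi^2\le\cosh\xi+\eta\sinh\xi\qquad\text{for }-\zeta(1-\tau)\le\xi\le\zeta(1+\tau).\tag{10}$$

For $\xi>0$ let $\psi(\xi)=k\xi^2/\sinh\xi-\coth\xi$. We claim that $\psi$ is concave on $(0,3.1]$. The term $-\coth\xi$ is concave, and
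$$\Big(\frac{\xi^2}{\sinh\xi}\Big)''=\frac{\xi^2}{\sinh\xi}\Big[2\Big(\coth\xi-\frac1\xi\Big)^2-1\Big].$$
The function $\coth\xi-1/\xi$ is positive and increasing, and its value at $3.1$ is $0.681\ldots<1/\sqrt2$. This proves the claim. Note that $\zeta(1+\tau)\le3\zeta_*/2<3.1$.

We have $\psi(\zeta)=0$ and
$$\zeta\psi'(\zeta)=\frac2T-\zeta=\frac{2(1-u^2)}{T}\ge0.$$
The tangent bound $\psi(\xi)\le\psi'(\zeta)(\xi-\zeta)$ therefore yields
$$\psi\le\eta\ \text{ on }(0,\zeta(1+\tau)],\qquad\psi\le-\eta\ \text{ on }(0,\zeta(1-\tau)].$$
The first inequality is (10) for positive $\xi$. The second, applied to $-\xi$, is (10) for negative $\xi$. The case $\xi=0$ is trivial. *Q.E.D.*

Define
$$K(h)=\begin{cases}1,&h^2\le1/e,\\[2pt] e\,h^2/\varphi(h),&1/e\le h^2\le h_*^2,\\[2pt] K_*=e^2h_*^2/\cosh\zeta_*=1.9663\ldots,&h\ge h_*.\end{cases}\tag{11}$$
By Lemma 3.2, the formulas agree at the common endpoints.

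**Lemma 3.5** *For every $h\ge0$ we have $K(h)\le K_*$, and every interval of length $2h$ is $K(h)/e$-covered.*

Proof: Differentiation shows that $x^2/\cosh2x$ is largest at $x=\pm h_*$. Hence
$$x^2\le\frac{K_*}{e^2}\cosh2x=\frac{K_*}{e}\cdot\frac{g_1(x)+g_{-1}(x)}{2}\qquad\text{for all }x\in\mathbb R.$$
This settles the case $h\ge h_*$. Together with $\varphi(h)\ge e^{-1}\cosh2h$, it also gives $K(h)\le K_*$.

If $1/e\le h^2\le1/2$, then $K(h)/e=h^2=B(0)$ and Lemma 3.3 applies. Shorter intervals are contained in intervals with $h^2=1/e$.

Let $1/2<h^2\le h_*^2$. It suffices to find $\tau_1\in[0,1/2]$ such that
$$2(1-u^2)\tau_1\le T\qquad\text{and}\qquad(e-h^{-2})\tau_1^2\ge\log\varphi(h).\tag{12}$$
Lemma 3.4 then covers $I_\tau$ for $\tau\le\tau_1$. Since $\tau_1<z_0$, Lemma 3.3 covers $I_\tau$ for $\tau\ge\tau_1$ with the constant $B(\tau_1)\le h^2/\varphi(h)$.

If $h^2\le7/8$, take $\tau_1=T/2$. The first condition in (12) is clear. By Lemma 3.2, the second holds if $4h^2+h^{-2}\le e+2$. The left side increases with $h^2\ge1/2$, so it is at most $7/2+8/7<4.65<e+2$.

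If $h^2>7/8$, take $\tau_1=1/2$. Here $\zeta/\tanh\zeta>7/4>1/\tanh1$, so $\zeta>1$, $T>0.76$ and $u^2>0.38$. Thus $1-u^2<T$. Also $(e-h^{-2})/4>(e-8/7)/4>0.39>\log\varphi(h)$. *Q.E.D.*

**Theorem 3.6** *Consider a RecSOM with a fixed input. Suppose that $\|\mathbf c_i-\mathbf c_j\|\le D$ for all $i,j$, and put $h=D\sqrt{\beta/2}$. Then*
$$\frac{2\beta}{e}\,M\ \le\ L^2\ \le\ \frac{2\beta}{e}\,\min\{K(h)\,M,\ S\}.\tag{13}$$
*The constants are optimal: for all $N\ge2$, $\beta>0$ and $D\ge0$, each of the equalities $L^2=2\beta M/e$ and $L^2=2\beta K(h)M/e$ holds for some weights satisfying the hypothesis.*

Proof: *Upper bound.* The numbers (4) lie in an interval of length $\sqrt{2\beta}\,D=2h$. Lemmas 3.1 and 3.5 give $L^2\le2\beta K(h)M/e$. Also,
$$x_i^2F_i(\mathbf y)^2\le a_i^2\,x_i^2e^{-x_i^2}\le a_i^2/e,\tag{14}$$
which by (5) recovers (2).

*Lower bound.* There are only $N$ context weights in $\mathbb R^N$, so they lie in an affine hyperplane. Let $\mathbf v$ be a unit normal to it. A maximizer $\mathbf y^*$ of $E$ lies in the same hyperplane. At $\mathbf y=\mathbf y^*-\mathbf v/\sqrt{2\beta}$ we therefore have $x_i=1$ and $F_i(\mathbf y)^2=F_i(\mathbf y^*)^2/e$ for every $i$. By (5), $\|J(\mathbf y)\mathbf v\|^2=2\beta M/e$.

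*Optimality.* If all context weights coincide, then $M=S$, and (13) gives $L^2=2\beta M/e$. This settles the first equality, and also the second when $h^2\le1/e$.

For $h^2>1/e$, put $h'=\min\{h,h_*\}$. Split the neurons into two groups and choose the $a_i$ so that each group contributes $S/2$ to $S$. Give the groups the context weights $\pm h'\mathbf v/\sqrt{2\beta}$, where $\mathbf v$ is a unit vector. The maximizers of $E$ lie on the line through these two points, and
$$E\big(u\mathbf v/\sqrt{2\beta}\big)=Se^{-h'^2}e^{-u^2}\cosh(2uh').$$
So $M=Se^{-h'^2}\varphi(h')$. By (5),
$$\|J(\mathbf 0)\mathbf v\|^2=2\beta Sh'^2e^{-h'^2}=\frac{2\beta}{e}K(h)M.$$
*Q.E.D.*

**Corollary 3.7** *In the setting of Theorem 3.6, let $\rho\in[0,1)$.*

1. *If $\beta\min\{K(h)M,S\}\le\rho^2e/2$, then $\mathbf F$ is a contraction on $\mathbb R^N$ with coefficient $\rho$.*
2. *If $\mathbf F$ is such a contraction, then $\beta M\le\rho^2e/2$.*
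3. *If $\beta D^2\le2/e$, then $L=\sqrt{2\beta M/e}$, and $\mathbf F$ is a contraction on $\mathbb R^N$ if and only if $\beta M<e/2$.*

The number $2/e$ in part 3 cannot be increased, because $K(h)=eh^2>1$ for $1/e<h^2\le1/2$. Note also that $M$ depends on $\beta$. The contractive values of $\beta$ need not form an interval, as we shall see in section 4.3.

## 4 Examples

We first estimate $M$ directly from the weights. We then examine two families of networks on which the gain over (2) grows without bound.

### 4.1 Evaluating the peak energy

The Hessian of $\log E$ is $-4\beta I+16\beta^2\Sigma$, where $\Sigma$ is the covariance matrix of the $\mathbf c_i$ under the probabilities $F_i(\mathbf y)^2/E(\mathbf y)$. The eigenvalues of $\Sigma$ are at most $D^2/4$, so $\log E$ is strongly concave when $\beta D^2<1$. In the range $\beta D^2\le2/e$, the exact Lipschitz constant is therefore obtained by one concave maximization.

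For general weights, let $A=\max_ia_i^2$ and
$$V=\frac1{2S^2}\sum_{i,j}a_i^2a_j^2\|\mathbf c_i-\mathbf c_j\|^2.$$
Let $\Lambda$ be the largest eigenvalue of the matrix $\Gamma_{ij}=a_ia_je^{-\beta\|\mathbf c_i-\mathbf c_j\|^2}$.

**Lemma 4.1** $\ \max\{A,\ Se^{-2\beta V}\}\le M\le\Lambda\le S$.

Proof: We have $E(\mathbf c_i)\ge a_i^2$. Under the probabilities $a_i^2/S$, the number $V$ is the mean squared distance of the $\mathbf c_i$ from their mean. Evaluating $E$ at that mean and applying Jensen's inequality gives $M\ge Se^{-2\beta V}$.

Let $\Phi$ be a feature map of the Gaussian kernel, so that $\langle\Phi(\mathbf y),\Phi(\mathbf y')\rangle=e^{-\beta\|\mathbf y-\mathbf y'\|^2}$. Then $\mathbf F=W\Phi$, where $(Wf)_i=a_i\langle\Phi(\mathbf c_i),f\rangle$. Since $WW^*=\Gamma$ and $\|\Phi(\mathbf y)\|=1$, we get $M\le\|W\|^2=\Lambda\le\operatorname{tr}\Gamma=S$. *Q.E.D.*

Thus $\beta K(h)\Lambda<e/2$ is a contraction test requiring one eigenvalue computation. For comparison, the standard inequality $\|\Phi(\mathbf y)-\Phi(\mathbf y')\|^2\le2\beta\|\mathbf y-\mathbf y'\|^2$ gives
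$$L^2\le2\beta\Lambda.\tag{15}$$
Since $K_*/e<0.724$ and $M\le\Lambda$, Theorem 3.6 is strictly stronger than (15) for every network.

### 4.2 Context weights on a hypercube

Let $N=2^k$ and $a_i=a$ for all $i$. Place the context weights at the vertices of a $k$-dimensional cube of side $\beta^{-1/2}$. Both $E$ and $\Gamma$ factorize over the $k$ coordinates. Using $\varphi(1/\sqrt2)=1$, we find
$$M=a^2(2e^{-1/2})^k,\qquad\Lambda=a^2(1+e^{-1})^k,\qquad S=a^22^k.$$
Hence $S/M\ge N^{0.72}$ and $\Lambda/M\ge N^{0.17}$. Even the better of (2) and (15) overestimates $L^2$ by a power of $N$, while (13) is accurate within the factor $K_*$.

### 4.3 Random context weights

For random weights, as in a randomly initialized network, $L$ can be determined asymptotically for all $\beta$ at once.

**Theorem 4.2** *Let the $N^2$ coordinates of the context weights be independent, with a common distribution on $[0,1]$ of variance $\sigma^2>0$. For $N\ge N_0(\sigma)$, with probability at least $1-N^2e^{-2N^{1/3}}$,*
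$$L^2=\frac{2\beta}{e}\max\big\{A,\ Se^{-2\sigma^2\beta N}\big\}+O(N^{-1/12})\tag{16}$$
*holds simultaneously for all $\alpha,\beta>0$, all inputs and all input weights. The implied constant depends only on $\sigma$.*

Proof: A sum of $N$ independent $[0,1]$-valued variables differs from its mean by more than $d$ with probability at most $2e^{-2d^2/N}$ (Hoeffding, 1963). So, with the stated probability,
$$\big|\,\|\mathbf c_i-\mathbf c_j\|^2-2\sigma^2N\,\big|\le N^{2/3}\qquad\text{for all }i\ne j.\tag{17}$$
Assume (17) and put $b=\beta N$.

*Case $b\le N^{1/8}$.* By (17), $2\beta V\le2\sigma^2b+bN^{-1/3}$. Likewise, the off-diagonal entries of the nonnegative matrix $\Gamma$ are at most $a_ia_j(e^{-2\sigma^2b}+bN^{-1/3})$. Lemma 4.1 gives
$$S\big(e^{-2\sigma^2b}-bN^{-1/3}\big)\le M\le A+S\big(e^{-2\sigma^2b}+bN^{-1/3}\big).$$
We have $\beta S\le b$, $\ b^2N^{-1/3}\le N^{-1/12}$ and $\beta A\le N^{-7/8}$. So $2\beta M/e$ differs from the main term of (16) by $O(N^{-1/12})$.

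To compare $L^2$ with $2\beta M/e$, fix $\mathbf y$ and a unit vector $\mathbf v$. Choose the sign of $\mathbf v$ so that the arithmetic mean $\bar x$ of the numbers (4) is nonnegative. If $x_i\ge0$, then $x_i^2\le g_1(x_i)/e$, because $x\le e^{x-1}$. If $x_i<0$, then $x_i^2F_i(\mathbf y)^2\le(x_i-\bar x)^2$. Thus (5) and (6) give
$$\|J(\mathbf y)\mathbf v\|^2\le\frac{2\beta}{e}M+4\beta^2P,\qquad P=\sum_im_i^2,\quad m_i=\frac{x_i-\bar x}{\sqrt{2\beta}}.$$
Since $\sum_im_i=0$, we have $P=\langle\sum_im_i\mathbf c_i,\mathbf v\rangle$. By (17),
$$P^2\le\Big\|\sum_im_i\mathbf c_i\Big\|^2=-\frac12\sum_{i,j}m_im_j\|\mathbf c_i-\mathbf c_j\|^2\le\sigma^2NP+\frac{N^{2/3}}2\Big(\sum_i|m_i|\Big)^2.$$
As $(\sum_i|m_i|)^2\le NP$ and $\sigma^2\le1/4$, it follows that $P\le N^{5/3}$. With the lower bound in (13), this gives
$$0\le L^2-2\beta M/e\le4b^2N^{-1/3}\le4N^{-1/12}.$$

*Case $b>N^{1/8}$.* For large $N$, (17) gives $\|\mathbf c_i-\mathbf c_j\|^2\ge\sigma^2N$ for $i\ne j$. For any $\mathbf y$, all indices but at most one then satisfy $r_i:=2\beta\|\mathbf y-\mathbf c_i\|^2\ge\sigma^2b/2$. For those indices,
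$$x_i^2F_i(\mathbf y)^2\le r_ie^{-r_i}\le e^{-r_i/2}\le e^{-\sigma^2b/4}.$$
For the remaining index use (14). Together with (13) and $M\ge A$, we obtain
$$\frac{2\beta}{e}A\le L^2\le\frac{2\beta}{e}A+2b\,e^{-\sigma^2b/4}.$$
The main term of (16) lies between the same bounds. Their difference is $O(N^{-1/12})$ uniformly for $b>N^{1/8}$. *Q.E.D.*

**Corollary 4.3** *In Theorem 4.2 let $\sigma>1/e$, as for fair binary coordinates, and fix $\delta>0$. With probability tending to one as $N\to\infty$, $\mathbf F_{\mathbf s}$ is a contraction for every input $\mathbf s$, all input weights, every $\alpha$ and every $0<\beta\le e/2-\delta$. No RecSOM with $\beta\ge e/2$ is contractive on $\mathbb R^N$ for every input.*

Proof: We have $A\le1$, $S\le N$ and $be^{-2\sigma^2b}\le1/(2e\sigma^2)$. The main term of (16) is therefore at most $\max\{1-2\delta/e,\ (e\sigma)^{-2}\}<1$. For the last assertion take $\mathbf s=\mathbf w_1$. Then $M\ge1$, and (13) gives $L^2\ge2\beta/e\ge1$. *Q.E.D.*

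For these weights the range $\beta<e/(2N)$ is enlarged by a factor $(1-o(1))N$, which is the most that any context weights allow.

Uniformly distributed coordinates have $\sigma^2=1/12<e^{-2}$ and behave differently. If all $a_i=1$ and $N$ is large, (16) shows that contractivity is lost near $\beta=1.85/N$, regained near $\beta=14.0/N$, and lost again near $\beta=e/2$. The first two values come from the roots of $be^{-b/6}=e/2$.

## 5 Discussion

### 5.1 Markovian organization of the states

Suppose that all fixed-input maps are contractions on $\mathbb R^N$ with coefficient $\rho$, and let two sequences share their last $\ell\ge1$ symbols. After the first shared symbol $\mathbf s$, both states are nonnegative vectors of squared norm at most $M_{\mathbf s}$. By Corollary 3.7, their squared distance is at most $2M_{\mathbf s}\le e\rho^2/\beta$. The final states therefore satisfy
$$\|\mathbf y-\mathbf y'\|\le\rho^\ell\sqrt{e/\beta}.$$
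This estimate does not involve the size of the map. It improves the bound $\rho^\ell\sqrt N$ of (Tiňo et al., 2006, eq. (49)) whenever $\beta>e/N$.

### 5.2 Weaker notions of stability

Contraction on all of $\mathbb R^N$ is a strong requirement, and one might hope to gain much by relaxing it. We consider two relaxations. The first asks for contraction on the state space $(0,1]^N$ only. The product $\beta M$ remains decisive, up to a constant.

**Proposition 5.1** *If all $\mathbf c_i\in[0,1]^N$ and $\beta M\ge4$, then $\mathbf F$ is not a contraction on $(0,1]^N$.*

Proof: Suppose it is. Then $\|J\|\le1$ on the closed cube, by continuity. A maximizer $\mathbf y^*$ of $E$ lies in the cube, and some vertex is at distance at least $\sqrt N/2$ from it. Let $\mathbf v$ be the unit vector pointing to that vertex, and put $f(u)=E(\mathbf y^*+u\mathbf v/\sqrt{2\beta})$. Since $\beta N\ge\beta M\ge4$, the argument of $E$ stays in the cube for $0\le u\le\sqrt2$.

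We have $f(0)=M$ and $f'(0)=0$. Differentiating twice and using (5) gives $f''+2f=(2/\beta)\|J\mathbf v\|^2\le2/\beta$ on this range. By variation of constants,
$$0<f(\sqrt2)=M\cos2+\frac1{\sqrt2}\int_0^{\sqrt2}\sin(2-\sqrt2\,u)\,(f''+2f)(u)\,du\le M\cos2+\frac{1-\cos2}{\beta}.$$
Hence $\beta M<(1-\cos2)/|\cos2|<3.5$, a contradiction. *Q.E.D.*

The second relaxation asks only for a unique fixed point.

**Proposition 5.2** *If $L>1$, then some isometry of $\mathbb R^N$, applied to all context weights, produces a fixed-input map with at least two fixed points.*

Proof: Choose $\mathbf y_0$ with $\|J(\mathbf y_0)\|>1$. Write a singular value decomposition $J(\mathbf y_0)=U_1\operatorname{diag}(\lambda_1,\dots,\lambda_N)U_2^\top$ with $\lambda_1>1$. Put
$$Q=U_1\operatorname{diag}(1,-1,\dots,-1)U_2^\top,\qquad\mathbf y_1=\mathbf F(\mathbf y_0),\qquad\tilde{\mathbf c}_i=\mathbf y_1+Q(\mathbf c_i-\mathbf y_0).$$
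The new map is $\tilde{\mathbf F}(\mathbf y)=\mathbf F(\mathbf y_0+Q^\top(\mathbf y-\mathbf y_1))$. It fixes $\mathbf y_1$, where its Jacobian has eigenvalues $\lambda_1,-\lambda_2,\dots,-\lambda_N$. So $\mathbf y_1$ is a nondegenerate zero of $\mathbf y-\tilde{\mathbf F}(\mathbf y)$ with index $-1$. Since $\tilde{\mathbf F}$ is bounded, this vector field has Brouwer degree $+1$ on a large ball. It must therefore have another zero. *Q.E.D.*

Isometries preserve $M$, $S$ and $D$. Take the extremal networks of Theorem 3.6, and rescale $\beta$ and the context weights, keeping $h$ fixed, so that $L$ is slightly above 1. Proposition 5.2 then shows that $K(h)$ cannot be lowered in the condition $\beta K(h)M<e/2$, even if one only wants a unique fixed point. Here, as in Theorem 3.6, the context weights are not confined to the unit cube.

### 5.3 Trained maps

Learning moves each context weight towards previous activations (Voegtlin, 2002). A natural idealization of a converged map is therefore that its context weights are averages of its own outputs. Under this assumption, the lower bound in (13) gives a converse to the earlier theorem.

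**Corollary 5.3** *Let $\mathcal A$ be a finite set of inputs. Suppose that every $\mathbf c_i$ lies in the closed convex hull of $\bigcup_{\mathbf s\in\mathcal A}\mathbf F_{\mathbf s}(\mathbb R^N)$, and that every $\mathbf F_{\mathbf s}$, $\mathbf s\in\mathcal A$, is a contraction on $\mathbb R^N$. Then $\beta<e^e\,\Upsilon(\mathbf s)$ for all $\mathbf s\in\mathcal A$.*

Proof: By (13), $M_{\mathbf s}<e/(2\beta)$ for all $\mathbf s\in\mathcal A$. Hence $2\beta\|\mathbf c_i\|^2<e$ for all $i$, and so $e/(2\beta)>M_{\mathbf s}\ge E_{\mathbf s}(\mathbf 0)>e^{-e}S_{\mathbf s}$. *Q.E.D.*

The unbounded gain of Corollary 4.3 thus cannot occur for such maps. In the automaton experiment of Tiňo et al. (2006), $\beta=1$ and $\Upsilon(a)=0.0226$. Their ratio is about 44, whereas $e^e<15.2$. If that network satisfies the averaging assumption, its fixed-input maps are not both contractions on $\mathbb R^N$, and no sharper global Euclidean Lipschitz estimate could account for the convergence observed for both symbols.

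### 5.4 Related work

Voegtlin (2002) obtained the bound $e/(2N)$ for small perturbations. Tiňo et al. (2005, 2006) extended it to perturbations of any size and derived (2), the result closest to ours. We are not aware of an earlier two-sided estimate for RecSOM.

The bound (15) is the usual feature map argument. Lipschitz constants of kernel feature maps are studied in (Fiedler, 2023; Reverdi et al., 2026). The constant $\sqrt{2\beta}$ is exact for the Gaussian feature map itself. Section 4.2 shows that the resulting bound for a finite network can nevertheless lose a power of $N$.

Controlling an operator by the supremum of a Gaussian-smoothed measure is familiar from Carleson measures on Fock spaces (Zhu, 2012), where that smoothing is called the Berezin transform. The energy $E$ plays an analogous role here, with constants that are optimal and independent of the dimension. Bounding a weighted sum through a pointwise majorant, as in Lemma 3.1, is the classical method for generalized Chebyshev inequalities (Karlin & Studden, 1966).

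Finally, $M$ is the height of the highest mode of a Gaussian mixture. The convex hull property and the Hessian formula used above are standard in that setting (see e.g. Carreira-Perpiñán, 2000). Approximation algorithms for the highest mode are given in (Lee et al., 2019).

## 6 Conclusion

We have shown that the squared Euclidean Lipschitz constant of a RecSOM fixed-input map on $\mathbb R^N$ lies between $2\beta M/e$ and $K(h)\le1.967$ times that value, where $M$ is the peak energy of the response. The constants are optimal for every bound $D$ on the diameter of the context weights, and the two estimates coincide when $\beta D^2\le2/e$.

For random binary context weights, the contractive range of $\beta$ is asymptotically $N$ times larger than previously guaranteed. For context weights that average the map's own activations, the earlier bound is within a factor $e^e$ of what global contraction can provide. Explaining the convergence of trained maps beyond that range remains open.
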